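Claude

*Autonomous unpublished manuscript*

47H17, 65J15

# A CONVERGENCE CONDITION WITH BEST POSSIBLE COEFFICIENTS FOR NEWTON-LIKE METHODS UNDER WEAK REGULAR CONTINUITY

We study Newton-like iterations in Banach space under a weakened form of regular continuity with concave modulus $w$, on a domain containing an explicit ball. They converge if the first two normalised residuals $\alpha,\rho$ satisfy $2\alpha+\rho\le\int_0^{w^{-1}(1)}w(t)\,dt$. Neither coefficient can be lowered if the condition is to serve for all $w$. For each fixed $w$ we also locate the largest admissible $\alpha$ within a factor $5/4$, and obtain error bounds with the optimal linear rate.

## 1. Introduction

Consider the equation

$$F(x)=0,\tag{1}$$

where $E_1,E_2$ are Banach spaces, $E_3\subset E_1$ is convex and $F:E_3\to E_2$ is Fréchet differentiable. We approximate a solution by the Newton-like iteration

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n),\qquad n\ge0.\tag{2}$$

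The operator $A(x)\in L(E_1,E_2)$ approximates $F'(x)$ and need not depend continuously on $x$. We assume that $x_0\in E_3$ and that $A(x_0)$ is invertible. After a translation and multiplication by $A(x_0)^{-1}$, we take $x_0=0$, $E_2=E_1$ and $A(0)=I$ throughout.

Let $w,w_0$ be continuous nondecreasing functions on $[0,\infty)$ that vanish at $0$, with $w$ concave and $\sup w>1$. Write $w^{-1}(h)$ for the least root of $w(t)=h$, and put

$$\Delta(h,s)=w(w^{-1}(h)+s)-h,\qquad a=w^{-1}(1),\qquad \Omega=\int_0^a w(t)\,dt.$$

Argyros [1] studied (2) under the conditions

$$\|F'(z)-A(x)\|\le\Delta\big(H(x,z),\,\|x\|+\|z-x\|\big),\tag{3}$$

$$\|I-A(x)\|\le w_0(\|x\|)\tag{4}$$

for $x,z\in E_3$, with $H(x,z)=\min\{\|A(x)\|,\|F'(z)\|\}$. He called (3) $w,A$-regular continuity. (The arguments of $H$ are interchanged in the printed definition. We follow the reading on which his function $B$ is built, and return to the other one after the proof.)

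The notion comes from Galperin and Waksman [9, 10]. For Newton's method, with the term $\|x\|$ absent from (3), their theory gives convergence when $\alpha<\Omega$, where $\alpha$ bounds $\|F(0)\|$; see also [4, 11]. For general $A$, the criteria of [1, 6, 13] and later refinements such as [2, 3, 5] bound $\|x_n\|$ by the sum of the preceding steps. This loses accuracy in both the convergence condition and the rate.

Here we bound $\|x_n\|$ through the residual, and we assume (3) with a smaller $H$, which is a weaker hypothesis. Provided $E_3$ contains a specified ball, (3) alone yields convergence when

$$2\alpha+\|F(x_1)\|\le\Omega .$$

Thus the whole class of methods (3) converges for roughly half the range of $\alpha$ available to Newton's method. Both coefficients are best possible for the family of all moduli $w$.

For each pair $w,w_0$ we also give an explicit number $\alpha_c$ such that $\alpha\le\frac45\alpha_c$ guarantees convergence and no $\alpha>\alpha_c$ does. We do not determine the exact threshold between these two values. Our scalar counterexamples satisfy the hypothesis of [1] as read above. The planar ones are claimed only for the weaker hypothesis.

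Several ingredients are classical. The existence argument is that of the modified Newton method [8, 14]. Following a step inside a level set of the residual is familiar from [7], and cycles were used in [12] to show that a convergence radius is optimal.

## 2. Convergence Results

We call the pair $F,A$ *weakly regular* if (3) holds on $E_3$ with

$$H(x,z)=\big(1-\max\{\|I-A(x)\|,\ \|I-F'(z)\|\}\big)^+ .\tag{5}$$

The function $\Delta(h,s)$ is nonincreasing in $h$, and nondecreasing and concave in $s$. The quantity (5) is at most $\min\{\|A(x)\|,\|F'(z)\|\}$, so $w,A$-regular continuity implies weak regularity.

Let $U(r)$ be the closed ball of radius $r$ about $0$. For $0\le r\le a$ define

$$c(r)=1-w(a-r),\qquad W(r)=\int_0^r c(t)\,dt,\qquad T(r)=r-W(r)=\int_{a-r}^a w(t)\,dt,$$

$$m(r)=\max\{1-w_0(r),\,w((a-2r)^+)\},\qquad h(r)=\min\{m(r),\,w(a-r)\},\qquad q(r)=\frac{\Delta(h(r),r)}{m(r)},$$

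with $q=\infty$ where $m=0$. Since $c$ is increasing and convex with $c(0)=0$,

$$W(r)\le\tfrac12\,r\,c(r),\qquad W(\lambda r)\le\lambda^2W(r)\quad(0\le\lambda\le1).\tag{6}$$

The function $q$ is continuous into $[0,\infty]$ and strictly increasing where finite, with $q(0)=0$ and $q(a)\ge1$. Define $\bar r\in(0,a]$ and $\alpha_c$ by

$$q(\bar r)=1,\qquad \alpha_c=T(\bar r).$$

Finally, for $\alpha>0$ and $\rho\ge0$ put

$$R=R(\rho)=T^{-1}(\alpha+\rho),\qquad r^*=R(0),\qquad g(\rho)=\frac1{m(R)}\,\Delta\Big(h(R),\,R+\frac{\rho}{2m(R)}\Big),$$

with $g(\rho)=\infty$ if $\alpha+\rho>\Omega$ or $m(R)=0$. The function $g$ is nondecreasing and continuous where finite, and $g(0)=q(r^*)$.

Weak regularity gives $F'(0)=I$ and then, with $z=0$, inequality (4) for $w_0(r)=w(2r)$. Making no assumption of type (4) therefore amounts to this choice of $w_0$, for which $m(r)=w((a-2r)^+)$.

Our main result is the following.

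**THEOREM.** *Let $F$, $A$, $w$, $w_0$ be as in Section 1. Assume:*

(i) *$\|F(0)\|\le\alpha$ with $\alpha>0$, and $x_1=-F(0)\in E_3$; put $\rho=\|F(x_1)\|$.*

(ii) *The pair $F,A$ is weakly regular and satisfies (4).*

(iii) *Either $g(\rho)<1$, or at least one of the following holds:*

$$2\alpha+\rho\le\Omega,\tag{7}$$

$$\alpha+2\rho<\alpha_c,\tag{8}$$

$$\alpha\le\tfrac45\,\alpha_c .\tag{9}$$

(iv) *$U(R(\rho))\subset E_3$.*

*Then,*

(1) *assumptions (i)–(iii) imply $g(\rho)<1$ and $R(\rho)<\bar r$;*

(2) *the sequences $\rho_1=\rho$, $\rho_{n+1}=g(\rho_n)\rho_n$ and $t_n=R(\rho_n)$ decrease to $0$ and $r^*$ respectively, and if $\rho>0$ then $(t_{n+1}-r^*)/(t_n-r^*)\to q(r^*)<1$;*

(3) *equation (1) has a solution $x^*\in U(r^*)$, and no other solution in $E_3\cap U(a)$;*

(4) *the iteration (2) is well defined and converges to $x^*$, and for $n\ge1$*

$$\|x_n\|\le t_n,\qquad \|F(x_n)\|\le\rho_n,\qquad \|x_{n+1}-x_n\|\le\frac{\rho_n}{m(t_n)},\tag{10}$$

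$$\frac{\|F(x_n)\|}{1+c(t_n)}\le\|x_n-x^*\|\le R(\|F(x_n)\|)-r^*\le t_n-r^*.\tag{11}$$

*These results are sharp in the following sense. By an example we mean a pair satisfying (i) and (ii) on all of $\mathbb R$, or on all of $\mathbb R^2$ with the maximum norm, for which (2) is well defined.*

(5) *For all $w,w_0$ and $\alpha>\alpha_c$ there is an example in which (2) does not converge.*

(6) *For all $w,w_0$, $0<\alpha<\alpha_c$ and $0<\theta<q(r^*)$ there is an example with $x_n\to x^*$ and $\liminf\theta^{-n}\|x_n-x^*\|>0$.*

(7) *If $K<2$ and $L\ge0$, or if $K=2$ and $0\le L<1$, there are a modulus $w$ and an example, with $w_0(r)=w(2r)$, in which $K\alpha+L\rho\le\Omega$ and (2) does not converge.*

*The examples are scalar and $w,A$-regularly continuous in parts (5) and (6) when $w_0\ge c$ on $[0,a]$, and in part (7) when $K<2$.*

**PROOF:** We first record some consequences of (ii). Take $x=0$ and $\|z\|=r\le a$ in (3). Since $H+\|I-F'(z)\|\ge1$, we get $w^{-1}(H)+r\ge a$. Hence

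$$\|I-F'(z)\|\le\Delta(w(a-r),r)=c(r).\tag{12}$$

The same argument with $z=0$ and $\|x\|=r\le a/2$ gives $\|I-A(x)\|\le1-w(a-2r)$. Together with (4) and Banach's lemma, this shows that if $m(r)>0$, then

$$\|A(x)^{-1}\|\le1/m(r),\qquad H(x,z)\ge h(r)\qquad(x,z\in E_3\cap U(r)).\tag{13}$$

Put $\Phi(z)=z-F(z)$. By (12), $\|\Phi(z)-\Phi(0)\|\le W(\|z\|)$, and so

$$T(\|z\|)\le\alpha+\|F(z)\|\qquad(z\in E_3\cap U(a)).\tag{14}$$

Each alternative in (iii) gives $\alpha\le\Omega<a$. As $F(x_1)=\Phi(0)-\Phi(x_1)$, we also have

$$\rho\le W(\alpha).\tag{15}$$

**(1)** Since $g(\rho)\ge q(R)$, it suffices to prove $g(\rho)<1$.

*Suppose (7) holds.* Then $\alpha<R<a$. Put

$$M=w(a-R),\qquad u=a-2R,\qquad V=R\,c(R)-W(R)-\rho .$$

By (6) and (15), $V>0$. We have $\alpha=T(R)-\rho=MR+V$, while (7) says $\alpha\le\Omega-T(R)$. Thus

$$MR+V\le\int_0^{a-R}w(t)\,dt.$$

The integral is at most $M(a-R)$, so $u>0$.

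Let $\mu=w(u)$, and let $k>0$ be the right derivative of $w$ at $u$. Then $w(t)\le\min\{M,\mu+k(t-u)\}$ on $[0,u+R]$, and $M-\mu\le kR$. Integrating gives

$$V\le\mu u-\frac{ku^2}2-\frac{(M-\mu)^2}{2k}\le uG,\qquad\text{where } G=2\mu-M.\tag{16}$$

In particular $G>0$. Because $m(R)\ge h(R)\ge\mu$, the inequality $g(\rho)<1$ will follow from

$$w\big(a-R+\rho/(2\mu)\big)<2\mu .$$

Suppose this fails. Then $w(a-R+\delta)=2\mu$ for some $\delta\in(0,\rho/(2\mu)]$. To the right of $u$ the slope of $w$ is at most $\mu/u$. Applying this on $[u,u+R+\delta]$ and on $[u+R,u+R+\delta]$ gives

$$u\le R+\delta,\qquad uG\le\delta\mu\le\rho/2.\tag{17}$$

Concavity and (15) give

$$\int_{a-R}^{a-R+2\delta}w(t)\,dt\le4\mu\delta\le2\rho\le\rho+W(\alpha)=T(R)-T(\alpha)=\int_{a-R}^{a-\alpha}w(t)\,dt .$$

Hence $\alpha\le R-2\delta$, and so $\delta<R/2$.

Put $e=c(R-\delta)$, so that $c(R)=e+G$. The convexity of $c$ yields

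$$W(R)\le\tfrac12eR+\tfrac12\delta(e+G),\qquad \rho\le W(\alpha)\le\tfrac12e(R-2\delta).$$

Consequently

$$V\ge GR+\tfrac12\delta(e-G).$$

If $e>3G$, then (17) gives $V>G(R+\delta)\ge uG$. If $e\le3G$, then (17) gives

$$uG\le\tfrac14eR\le\tfrac34GR<GR-\tfrac12\delta G\le V.$$

Both cases contradict (16), so $g(\rho)<1$.

For the other two conditions it is enough, by the monotonicity of $\Delta$, $h$ and $m$, to show that

$$R+\frac{\rho}{2m(R)}<\bar r.\tag{18}$$

*Suppose (8) holds.* Then $R<\bar r$. Since $w^{-1}(h(R))\ge a-2R$,

$$w(a-R)\le h(R)+\Delta(h(R),R)\le m(R)(1+q(R))\le2m(R).$$

Therefore $\rho<T(\bar r)-T(R)\le2m(R)(\bar r-R)$, which is (18).

*Suppose (9) holds.* Put $v=W(\bar r)/\bar r\in(0,\frac12]$ and $\varepsilon=\frac4{25}(1-v)^2$. Then $\alpha\le\frac45(1-v)\bar r$, and $\rho\le4v\varepsilon\bar r$ by (6) and (15). Using (6) again,

$$T((1-\varepsilon)\bar r)-\alpha-\rho\ \ge\ \frac{(1-v)\bar r}5\Big[1-\frac45(1-v)(1+2v+v\varepsilon)\Big].$$

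The bracket is positive, because $(1-v)(1+2v)\le\frac98$ and $(1-v)v\varepsilon\le\frac1{25}$. So $R<(1-\varepsilon)\bar r$. Moreover

$$m(R)\ge m(\bar r)=\Delta(h(\bar r),\bar r)\ge c(\bar r)\ge2v.$$

Thus $\rho/(2m(R))\le\varepsilon\bar r$, and (18) follows.

**(2)** By monotonicity, $\rho_{n+1}\le g(\rho)\rho_n$. Hence $\rho_n\downarrow0$ and $t_n\downarrow r^*$. If $\rho>0$, then $\rho_{n+1}/\rho_n\to g(0)=q(r^*)$. The assertion about $t_n$ follows from $\rho_n=T(t_n)-T(r^*)$ and $T'(r^*)>0$.

**(3)** Since $\alpha+W(r^*)=r^*$, the map $\Phi$ sends $U(r^*)$ into itself. By (12) it is a contraction there, so it has a fixed point $x^*$.

Let $z\in E_3\cap U(t)$ with $r^*<t\le a$, and let $\bar c<1$ be the mean value of $c$ on $[r^*,t]$. Applying (12) along the segment from $x^*$ to $z$ gives

$$(1-\bar c)\|z-x^*\|\le\|F(z)\|\le(1+\bar c)\|z-x^*\|.\tag{19}$$

The choice $t=a$ proves uniqueness.

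**(4)** We show by induction that $\|x_n\|<t_1$ and $\|F(x_n)\|\le\rho_n$. For $n=1$ this holds because $\|x_1\|\le\alpha\le T(t_1)<t_1$.

Assume it for $n$. By (14), $\|x_n\|\le t_n$. By (13), the step $d=-A(x_n)^{-1}F(x_n)$ exists and $\|d\|\le\|F(x_n)\|/m(t_n)$. We may suppose $F(x_n)\ne0$.

Let $j\in\{1,n\}$ and $0<\tau\le1$, and suppose that the segment $[x_n,x_n+\tau d]$ lies in $U(t_j)$. Then (3), (13) and the concavity of $\Delta$ in its second argument give

$$\begin{aligned}\|F(x_n+\tau d)\|&\le(1-\tau)\|F(x_n)\|+\|d\|\int_0^\tau\Delta\big(h(t_j),t_j+s\|d\|\big)\,ds\\&\le\big(1-\tau+\tau g(\rho_j)\big)\|F(x_n)\|.\end{aligned}\tag{20}$$

First take $j=1$. If $[x_n,x_n+d]$ met the sphere of radius $t_1$, then $\|F\|<\rho_1$ at the first point of contact, contrary to (14). So the whole segment lies inside that sphere, and $\|F\|\le\rho_n$ along it. By (14) it then lies in $U(t_n)$. Now (20) with $j=n$ and $\tau=1$ gives $\|F(x_{n+1})\|\le\rho_{n+1}$. This completes the induction and proves (10).

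If $F(x_n)=0$, then $x_n=x^*$. Otherwise apply (19) with $z=x_n$ and $t=R(\|F(x_n)\|)$, as (14) permits. Here $1-\bar c=\|F(x_n)\|/(t-r^*)$ and $\bar c\le c(t_n)$. This gives (11), and hence convergence.

**(5)–(6)** On the line, let $F'=w\circ P$ and $A=w\circ S$, where $P,S$ take values in $[0,a]$. Both (5) and the function $H$ of Section 1 then equal $\min\{A(x),F'(z)\}$. Condition (3) becomes

$$|P(z)-S(x)|\le|x|+|z-x|.\tag{21}$$

If $\alpha>\Omega$, take $F(0)=-\alpha$, $P(z)=(a-|z|)^+$ and $S=a$. Then $F\le\Omega-\alpha<0$ and $x_n\to\infty$.

In the remaining cases of part (5) we may decrease $\alpha$ so that $\alpha_c<\alpha<\Omega$, and we put $\theta=1$. In both parts we can then choose $s\in(0,r^*)$ with $m(s)>0$ and $q(s)>\theta$. It suffices to construct an example in which one coordinate of $x_n-x^*$ is eventually nonzero and multiplied by $-\theta$ at each step, while any other coordinate tends to zero.

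*Case 1: $m(s)\le w(a-s)$.* This is always the case when $w_0\ge c$. Put

$$S_0=w^{-1}(m(s))\in[a-2s,a-s],\qquad P_0=S_0+s\in[a-s,a].$$

Then $w(P_0)=m(s)(1+q(s))$. Choose $0<\eta<\alpha-T(s)$. Let $P(z)=(a-|z|)^+$ for $z\le s$, let $P=P_0$ on $[s+\eta,\infty)$, and interpolate linearly in between. Define

$$F(x)=-\alpha+\int_0^xw(P(t))\,dt,\qquad A(x)=\begin{cases}1,&x<s+\eta,\\ w(P_0)/(1+\theta),&x\ge s+\eta.\end{cases}$$

Since $m(s)\le A\le1$, condition (4) holds and $S_0\le S\le a$.

To check (21), note that $S(x)-P(z)\le a-P(z)\le|z|$. The opposite difference can be positive only for $x\ge s+\eta$. It is then at most $s$ if $z\ge s$, and at most $2s-z\le x+(x-z)$ if $z<s$.

As $F(s+\eta)<0$, the zero $x^*$ exceeds $s+\eta$. The iterates increase until they first enter $[s+\eta,\infty)$, say at $x_N$. We have $x_N<x^*$, because $F'\le1$ everywhere and $F'<1$ on $(0,s+\eta)$. Since $F$ is affine on $[s+\eta,\infty)$, it follows that $x_{n+1}-x^*=-\theta(x_n-x^*)$ for all $n\ge N$.

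*Case 2: $m(s)>w(a-s)$.* Put $b=1-m(s)<c(s)$, so that $q(s)=c(s)/(1-b)$. Choose $\lambda\in(0,1)$ with $\lambda c(s)/(1-\lambda b)=\theta$, and let

$$f(u)=-\alpha+\int_0^uw((a-|t|)^+)\,dt.$$

The sequence $u_0=0$, $u_{n+1}=u_n-f(u_n)$ increases strictly to $r^*$. Let $u_N$ be its first term above $s$. Choose smooth functions as follows:

- $\varphi$ takes values in $[0,c(s)-b]$, vanishes for $u\le s$ and equals $c(s)-b$ for $u\ge u_N$;
- $\chi$ has compact support in $(s,u_{N+1})$, and $\chi(u_N)=1$;
- $\psi$ is bounded, $0\le\psi'\le1$, and $\psi(y)=y$ on $[-1,1]$.

For small $\varepsilon>0$ define

$$F(u,y)=\big(f(u),\ y+\lambda\varepsilon\varphi(u)\psi(y/\varepsilon)+\varepsilon\chi(u)\big).$$

Let $A(u,y)=I$ for $u<u_{N+1}$, and $A(u,y)=\operatorname{diag}(1,1-\lambda b)$ otherwise. Condition (4) holds because $b\le w_0(s)$.

To check (3) at $z=(u,y)$, we bound the absolute row sums of $F'(z)-A(x)$. The first is $1-f'(u)\le\Delta(f'(u),|u|)$, which suffices since $H\le f'(u)$. If $u>s$, the second is at most $\lambda c(s)+O(\varepsilon)\le c(s)$, uniformly in $x,z$, and so does not exceed the first. If $u\le s$, the second vanishes unless $A(x)\ne I$. In that case it equals $\lambda b$, and $\|x\|>s$ and $H\le1-\lambda b$. The required inequality $\lambda b\le\Delta(1-\lambda b,s)$ follows from $1-\lambda b\ge w(a-s)$.

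The solution is $(r^*,0)$. The iterates are $(u_n,y_n)$, with $y_n=0$ for $n\le N$, $y_{N+1}=-\varepsilon$, and $y_{n+1}=-\theta y_n$ thereafter.

**(7)** Let $K<2$. Take $w(t)=t^p$ and $\alpha=\frac12$. Since $m(\frac12)=0$, we have $\alpha_c<\frac12$, and part (5) supplies a scalar example without convergence. Here $\Omega=1/(1+p)$ and $\rho\le W(1)=p/(1+p)$. Thus $K\alpha+L\rho\le\Omega$ for small $p>0$.

Now let $K=2$ and $0\le L<1$. Fix $0<\eta<(1-L)/2$ and $1-\eta<\theta_2<\theta_1<1$. All asymptotic statements below refer to $\sigma\downarrow0$.

Put $\kappa=\frac23-\sigma$. Let $w(t)=1-\sigma(1-t)$ for $t\ge\kappa$, and let $w$ be linear on $[0,\kappa]$. Then $a=1$ and $\Omega=\frac23+\frac\sigma3-\frac{\sigma^2}2$. Set

$$\alpha=\frac13+\frac\sigma4-\frac{(2-\eta)\sigma}{18},\qquad P(t)=\max\{1-|t|,\kappa\},\qquad f(u)=-\alpha+\int_0^uw(P(t))\,dt,$$

and $F(u,y)=(f(u),f(y))$.

On $[0,1-\kappa]$ we have $f(u)=u-\frac12\sigma u^2-\alpha$. So $x_1=(\alpha,\alpha)$ and $\rho=\frac12\sigma\alpha^2=\frac\sigma{18}+O(\sigma^2)$, and the zero of $f$ is $r=\alpha+\rho+O(\sigma^2)$. For small $\sigma$,

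$$2\alpha+L\rho=\frac23+\frac{(5+2\eta+L)\sigma}{18}+O(\sigma^2)<\Omega.$$

With $\lambda=1+\sigma^{3/2}$, put

$$X=(r+\theta_1\rho,\ r-\lambda\theta_2\rho),\qquad Y=(r-\lambda\theta_1\rho,\ r+\theta_2\rho).$$

The norms of these points are

$$\frac13+\frac\sigma4+\frac{(\theta_i-1+\eta)\sigma}{18}+O(\sigma^2)<1-\kappa\qquad(i=1,2).\tag{22}$$

Let $A=I$ except at $x_1,X,Y$. At these three points choose $A$ so that the iteration runs $0,x_1,X,Y,X,Y,\dots$, as follows.

At $x_1$ take

$$A(x_1)=\begin{pmatrix}A_*&0\\ \nu&1\end{pmatrix},\qquad A(x_1)(X-x_1)=(\rho,\rho).$$

Then $A_*\to1/(1+\theta_1)$ and $\nu\to\theta_2/(1+\theta_1)$.

At $X$ and $Y$ take $A$ diagonal. Denote by $A_*$ the entry belonging to the larger coordinate, and by $A_{**}$ the other. The divided differences of $f$ between $r$ and these coordinates are $1-\frac\sigma3+O(\sigma^2)$. Hence the required entries are

$$A_*=\frac{1-\sigma/3}{1+\lambda}+O(\sigma^2),\qquad A_{**}=\frac{\lambda(1-\sigma/3)}{1+\lambda}+O(\sigma^2).$$

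It remains to verify (3). Where $A=I$, it follows from $\|F'(z)-I\|\le\sigma\|z\|$, since all slopes of $w$ are at least $\sigma$.

At each of the three exceptional points $x$ we have $H\le A_*$ and

$$w^{-1}(A_*)\ge1-2\|x\|.$$

At $x_1$ this holds because the two sides tend to $2/(3+3\theta_1)$ and $\frac13$. At $X$ and $Y$ it follows from (22), since $w^{-1}(A_*)=\frac13-\frac\sigma2+o(\sigma)$.

With $\tau=\|z-x\|$, the right side of (3) is therefore at least

$$w(1-\|x\|+\tau)-A_*.\tag{23}$$

Since $P$ is $1$-Lipschitz and $f'>A_*$, the number (23) bounds the row of $F'(z)-A(x)$ containing $A_*$.

At $x_1$ the other row sum is $\theta_2/(1+\theta_1)+o(1)$, uniformly in $z$. This is smaller than the first, which is $\theta_1/(1+\theta_1)+o(1)$.

At $X$ and $Y$ the two coordinates differ by at most $3\rho$. The other row sum is therefore at most

$$w(1-\|x\|+\tau)+3\sigma\rho-A_{**}.$$

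This is below (23), because $A_{**}-A_*\sim\frac12\sigma^{3/2}$ and $\sigma\rho=O(\sigma^2)$. The proof is complete. □

The theorem contains the convergence criterion of [1]. That criterion is

$$\alpha+\frac{C(r)}{1-w_0(r)}\le r,\qquad h_0:=1-w_0(r)-w(r)\ge0,\qquad U(r)\subset E_3,$$

with a function $C(r)\ge\int_0^r\Delta(h_0,r+t)\,dt$. (It is printed for all $r$ in an interval starting at $0$, which is impossible for $\alpha>0$. We read it at the right endpoint.)

Since $h_0\le h(r)$, the criterion implies $\alpha\le r(1-q(r))$. Then $\rho+W(r)\le r\,c(r)\le r\,q(r)$, so $R(\rho)\le r$. Also $\rho/(2m(R))\le\alpha\,c(r)/(4m(r))\le\alpha$. By concavity, $g(\rho)\le q(r)(2-q(r))<1$. Thus (iii) and (iv) hold.

Parts (2)–(4) use only $g(\rho)<1$, (iv), (3), (12) and (13). This has two consequences.

First, they cover the printed definition in [1], where $H(x,z)=\min\{\|F'(x)\|,\|A(z)\|\}$. One takes $m=1-w_0$, $c(r)=\Delta(m(r),r)$, $h=\min\{m,1-c\}$ and $T(r)=r-\int_0^rc$, and works on an interval where $h>0$.

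Second, they can be started from any later iterate $x_k\in E_3\cap U(a)$, with any number $\rho>\|F(x_k)\|$ for which $g(\rho)<1$ and (iv) holds. So if $\alpha<\alpha_c$ and $U(\bar r)\subset E_3$, any other criterion that gives convergence within $U(a)$ also yields bounds with the rate $q(r^*)$. This is useful for small $w_0$, where (7)–(9) need not improve on the classical conditions. For $w_0=0$, for instance, the modified Newton method is known to converge up to $\alpha=\Omega=\alpha_c$.

For $w(t)=\gamma t$ and $w_0(t)=\beta t$ with $0\le\beta\le2\gamma$, we find

$$q(r)=\frac{\gamma r}{1-\beta r}\quad(0\le r\le\bar r),\qquad \alpha_c=\frac{2\beta+\gamma}{2(\beta+\gamma)^2}.$$

Take $\gamma=1$ and $\beta=2$, so that only (3) is assumed, and let $U(\frac13)\subset E_3$. Summing the step estimates without further simplification, in the manner of [2, 3], gives the majorizing sequence

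$$s_0=0,\qquad s_1=\alpha,\qquad s_{n+2}=s_{n+1}+\frac{s_{n+1}^2-s_n^2}{2(1-2s_{n+1})}.$$

For $\alpha=0.22$ one computes $s_9=0.337\ldots>\frac13$. Beyond $\frac13$ the increments grow, so this sequence fails for all $\alpha\ge0.22$. The admissible ranges compare as follows.

| Criterion | Range of $\alpha$ |
|---|---|
| Argyros [1] | $\alpha<0.1043\ldots$ |
| Chen and Yamamoto [6], with majorant $w+w_0$ | $\alpha\le1/6$ |
| Convergence of $\{s_n\}$ | requires $\alpha<0.22$ |
| Condition (7), using $\rho\le\alpha^2/2$ | $\alpha\le\sqrt5-2=0.236\ldots$ |
| $g(\alpha^2/2)<1$ | $\alpha<0.24$ |
| Parts (2)–(4) started at $x_2$, with $\rho=0.018$ | $\alpha\le0.25$ |
| Upper limit for any criterion, by part (5) | $\alpha\le5/18=0.277\ldots$ |

For $w(t)=\gamma t^p$ with $0<p\le1$, inequalities (6) and (15) give $\rho<\alpha p/(1+p)$. Hence (8) holds whenever

$$\alpha\le\frac{1+p}{1+3p}\,\alpha_c.$$

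Thus $\alpha_c$ is asymptotically the exact threshold as $p\to0$, uniformly in $w_0$.

For arbitrary $w$, the same inequalities give $\rho\le(\alpha/a)^2(a-\Omega)\le\alpha^2/(4\Omega)$. So (7) follows from

$$\alpha\le(2\sqrt5-4)\,\Omega=0.472\ldots\,\Omega .$$

By part (7), the constant here cannot be raised to $\frac12$ for weakly regular pairs.

We close with the equation $F(x)+Q(x)=0$, where $Q$ need not be differentiable and, after normalisation, is Lipschitz with constant $\ell<1$. Use $F+Q$ in (2) and in all residuals, and replace $c$ by $c+\ell$. Then $T(r)$ becomes $T(r)-\ell r$, and we work on the interval where this function increases. Replace also $\Delta$ by $\Delta+\ell$ in $q$ and $g$. Estimates (14), (19) and (20) remain true with these changes. Parts (2)–(4) therefore hold under the modified conditions $g(\rho)<1$ and (iv), with uniqueness in the correspondingly smaller ball.

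## References

[1] I.K. Argyros, 'Sharp error bounds for Newton-like methods under weak smoothness assumptions', *Bull. Austral. Math. Soc.* **45** (1992), 415–422.

[2] I.K. Argyros, 'A unifying local-semilocal convergence analysis and applications for two-point Newton-like methods in Banach space', *J. Math. Anal. Appl.* **298** (2004), 374–397.

[3] I.K. Argyros, 'Weaker conditions for the convergence of Newton-like methods', *Rev. Anal. Numér. Théor. Approx.* **36** (2007), 39–49.

[4] I.K. Argyros, 'Newton's method and regularly smooth operators', *Rev. Anal. Numér. Théor. Approx.* **40** (2011), 3–13.

[5] I.K. Argyros and S. George, 'On the convergence of Newton-like methods using restricted domains', *Numer. Algorithms* **75** (2017), 553–567.

[6] X. Chen and T. Yamamoto, 'Convergence domains of certain iterative methods for solving nonlinear equations', *Numer. Funct. Anal. Optim.* **10** (1989), 37–48.

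[7] P. Deuflhard, *Newton methods for nonlinear problems* (Springer-Verlag, Berlin, 2004).

[8] A. Dubin, 'Generalized Kantorovich-type theorem for the fixed slope iterations', arXiv:1503.06543 (2015).

[9] A. Galperin and Z. Waksman, 'Newton's method under a weak smoothness assumption', *J. Comput. Appl. Math.* **35** (1991), 207–215.

[10] A. Galperin and Z. Waksman, 'Regular smoothness and Newton's method', *Numer. Funct. Anal. Optim.* **15** (1994), 813–858.

[11] A.N. Tanyhina, 'The generalized Newton–Kantorovich method for equations with nondifferentiable operators', arXiv:1201.2390 (2012).

[12] J.F. Traub and H. Woźniakowski, 'Convergence and complexity of Newton iteration for operator equations', *J. Assoc. Comput. Mach.* **26** (1979), 250–258.

[13] T. Yamamoto, 'A convergence theorem for Newton-like methods in Banach spaces', *Numer. Math.* **51** (1987), 545–557.

[14] P.P. Zabrejko and D.F. Nguen, 'The majorant method in the theory of Newton–Kantorovich approximations and the Pták error estimates', *Numer. Funct. Anal. Optim.* **9** (1987), 671–684.
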